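# A Measure of Non-Stationarity for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kuang and Van Roy call a bandit stationary when reordering its timesteps leaves an agent's experience unchanged. We ask what can be learned when this holds only approximately, and only for some reorderings. Give each lag $\ell$ a cost: the average detectability of swapping two timesteps that are $\ell$ apart. With $K$ actions, let $\nu$ be the least number such that $K/\nu^2$ lags cost at most $\nu$. We show that the minimax regret over $T$ timesteps, measured against the optimal agent, is $\nu T$ up to logarithmic factors. The upper bound assumes no independence among rewards. Its agent needs a bound on $\nu$ but does not know which lags are cheap. The lower bound holds for every subadditive cost profile, even when the agent knows the profile. The same results hold for dynamic regret, where the variation-budget bound becomes the special case of consecutive lags. We also show that martingale mean rewards have minimax dynamic regret $\tilde\Theta(K^{1/3}T^{2/3})$.

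## 1 Introduction

Regret bounds for non-stationary bandits are usually stated in terms of a latent sequence of reward distributions. Examples are its variation budget [2, 3], its number of significant shifts [4], and the entropy rate of its optimal action [5]. Liu, Kuang and Van Roy [1] observe that a bandit does not determine this sequence. They propose a definition of stationarity that depends only on what an agent can experience.

That definition gives a yes-or-no answer. We ask for its quantitative form. *Can experience alone measure how far a bandit is from stationary, in a way that determines how well an agent can learn?*

Two natural attempts fail, as Section 2 shows. The first minimizes the variation budget over all latent descriptions. This minimum can be linear in $T$ for a bandit that is nearly stationary and easy to learn. The second requires the equalities in the definition of [1] to hold approximately. They can hold up to an exponentially small error while linear regret is unavoidable.

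We instead measure how well an adaptive experiment can detect a swap of two timesteps, and we count the lags at which swaps are hard to detect. This count determines the minimax regret up to logarithmic factors (Theorems 2 and 3). It does not matter where the cheap lags lie or whether the agent knows them. One agent therefore handles drift, seasonality of unknown period, quasi-periodicity, and dependent rewards that have no useful latent description.

Existing guarantees do not cover this range. In Example 1, every bound on dynamic regret is linear, whichever latent description is used. Zhang [6] recently obtained near-optimal switching regret without knowing the number of switches, but that guarantee is uninformative when good play switches at a constant rate. Results for periodic bandits [7, 8] assume periodic structure or a given family of partitions of time. Lipschitz contextual bandits [9] assume that the similarity between timesteps is known.

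Several ingredients come from earlier work. Total variation under swaps is used in local exchangeability [10] and in conformal prediction [11]. Our agent runs Exp4 [12] over a family of partitions of time, as in [7]. The new steps are the construction of one small family that serves every set of cheap lags, and a comparison with the optimal agent that uses only swap distances. The construction adapts the random-generator idea of Erdős and Rényi [13] and min-wise sampling [14].

## 2 Existing Measures Misjudge Non-Stationarity

We first fix notation. A *bandit* is a stochastic process $R=\{R_t\}_{t\in\mathbb N}$ with values in $[0,1]^{\mathcal A}$, where $|\mathcal A|=K\ge2$. We fix a horizon $T\ge 2K$ and write $[T]=\{1,\dots,T\}$. A policy $\pi$ selects $A_t$ from its history $H^\pi_{t-1}$ and its private randomness, and then observes $R_{t,A_t}$. An *optimal agent* knows the law of $R$ and maximizes expected total reward. Logarithms are natural, and $c,C$ denote positive universal constants.

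We use three notions from [1].

- Two bandits are *equivalent* if every policy generates the same law of histories in both. By [1, Lemma 1], this holds exactly when $\{R_{t,a_t}\}_t$ has the same law in both for every fixed action sequence.
- A bandit is *stationary* if, for all actions $a_1,\dots,a_j$, the law of $(R_{t_1,a_1},\dots,R_{t_j,a_j})$ is the same for all choices of distinct timesteps $t_1,\dots,t_j$.
- A process $\{Q_t\}$ is a sequence of *reward distributions* if, conditioned on it, the $R_t$ are independent with laws $Q_t$. We write $\theta_t$ for the mean of $Q_t$.

**Existing Definition 1 (Dynamic Regret and Variation Budget).** Given reward distributions,
$$\mathrm{Regret}^{\mathrm{dyn}}(\pi)=\sum_{t=1}^T\mathbb E\big[\max_a\theta_{t,a}-R_{t,A_t}\big].$$
The variation budget is $\sum_{t<T}\mathbb E\|\theta_t-\theta_{t+1}\|_\infty$.

Some ambiguities identified in [1] disappear under a better choice of reward distributions. In the next example no choice helps.

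**Example 1 (Shuffled Decks).** Let $m$ be a multiple of $4$ that divides $T$. Action 1 always pays $1/2$. The rewards of action 2 are dealt from successive independent shuffled decks of $m$ zeros and ones. Each deck contains either $m/4$ or $3m/4$ ones, with equal probability.

As $m\to\infty$, this bandit converges in distribution to a stationary one. Each fixed action earns $T/2$. An agent that inspects about $\sqrt m$ cards of each deck earns $5T/8-o(T)$. No agent earns more than $5T/8+O(T/\sqrt m)$, because with $j$ cards left, the remaining fraction of ones differs from the initial fraction by at most $j^{-1/2}$ in expectation.

Now take any reward distributions of any equivalent bandit. Conditioned on them, the cards of a deck are independent bits whose sum lies in $\{m/4,3m/4\}$. A nondegenerate bit would make two consecutive sums possible, so $\theta_{t,2}=R_{t,2}$. Hence the variation budget is at least $3(T-1)/8$ and the dynamic benchmark is $3T/4$. Even the optimal agent has dynamic regret $T/8-o(T)$.

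The next example shows that fixed action sequences cannot measure approximate stationarity. It uses the coset coding idea of Ozarow and Wyner [15].

**Example 2 (A Hidden Key).** Let $\mathcal A=\{0,1\}$ and $T=7m$. The first $6m$ timesteps form $3m$ independent pairs. At the first timestep of pair $i$, both actions pay the same fair bit $b_i$. At the second, they pay fresh independent fair bits $y_{i,0},y_{i,1}$. Set $z_i=y_{i,b_i}$ and $x=Mz+\xi$, where $M\in\mathbb F_2^{m\times3m}$ and $\xi\in\mathbb F_2^m$ are fixed. At timestep $6m+j$, action $x_j$ pays $1$ and the other action pays $0$.

A fixed action sequence misses the coordinates of $z$ in a uniformly random set $S$. If the columns of $M$ indexed by $S$ have rank $m$, then $x$ is uniform given the first $6m$ observations. For uniformly random $M$, a union bound over nonzero combinations of rows shows that the rank is smaller with probability at most $2^m(3/4)^{3m}=(27/32)^m$. Fix an $M$ that attains this bound. Along every fixed action sequence, the rewards are then within total variation $(27/32)^m$ of i.i.d. fair bits.

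However, an agent that knows $\xi$ can observe all of $z$ and earn $4m$. Averaged over uniform $\xi$, every policy earns $7m/2$. So every policy falls at least $T/14$ short of the optimal agent for some $\xi$.

## 3 A Formal Measure of Non-Stationarity

### 3.1 Our Definition

An *experiment* visits each timestep in $[T]$ once, in an order that it chooses adaptively. At each visit it selects one action and observes the reward. Its *record* lists these timesteps, actions and rewards. A policy is an experiment that proceeds chronologically.

Let $\operatorname{dist}(R,R')$ be the supremum, over experiments, of the total variation distance between the records in $R$ and in $R'$.

**Definition 1 (Swap Distance and Swap Cost).** Let $R^{st}$ be the bandit obtained by exchanging $R_s$ and $R_t$. The swap distance is $d(s,t)=\operatorname{dist}(R,R^{st})$. The swap cost of lag $\ell$ is
$$W(\ell)=\frac1T\sum_{t=1}^{T-\ell}d(t,t+\ell).$$

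**Definition 2 (Index).** For a nonnegative function $f$ of the lag, $\nu(f)$ is the least $\nu$ such that at least $K/\nu^2$ lags $1\le\ell\le T/2$ satisfy $f(\ell)\le\nu$. The *non-stationarity index* of a bandit is $\nu(W)$.

The index lies between $\sqrt{K/\lfloor T/2\rfloor}$ and $1$. In Example 1, swaps within a deck are undetectable, so $W(\ell)\le\ell/m$ and $\nu(W)=O(m^{-1/3})$.

### 3.2 Consistency under Indistinguishable Experiences

Although experiments need not be chronological, the swap cost is determined by the experience that a bandit offers to agents.

**Theorem 1 (Properties of the Swap Cost).**

1. Equivalent bandits have the same swap costs.
2. A bandit is stationary if and only if $W\equiv0$ for every horizon.
3. If rewards lie in a fixed finite set, then $W$ is continuous under convergence of bandits in distribution.
4. If rewards lie in $\{0,1\}$, then $d(s,t)\le2\,\mathbb E\|\theta_s-\theta_t\|_\infty$ for every choice of reward distributions.

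In particular, for the modulated Bernoulli bandits of [1], $W$ vanishes in both of the limits in which dynamic or weak regret is shown there to be inconsistent. The proofs of all theorems are in the Appendix.

## 4 Regret and Agent Design

### 4.1 Notions of Regret

We use benchmarks of the general form proposed in [1].

**Definition 3 (Regret).** For a filtration $\mathcal F=\{\mathcal F_t\}$, let
$$\mathrm{Benchmark}^{\mathcal F}=\sum_{t=1}^T\mathbb E\big[\max_a\mathbb E[R_{t,a}\mid\mathcal F_t]\big].$$
The *experience benchmark* $\mathrm{Benchmark}^{\mathrm{exp}}$ is its supremum over the filtrations $\mathcal F_t=\sigma(H^{\pi'}_{t-1})$ generated by policies $\pi'$. Subtracting the expected total reward of $\pi$ gives $\mathrm{Regret}^{\mathcal F}(\pi)$ and $\mathrm{Regret}^{\mathrm{exp}}(\pi)$.

The experience benchmark is the same for equivalent bandits. It is at least the reward of the optimal agent and at most every dynamic benchmark. Dynamic regret is the case $\mathcal F_t=\sigma(Q_1,\dots,Q_t)$.

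Our analysis applies to two further costs.

**Definition 4 (Variation Cost and Delay Cost).** Given reward distributions and a filtration, respectively, let
$$V(\ell)=\frac1T\sum_{t=1}^{T-\ell}\mathbb E\|\theta_t-\theta_{t+\ell}\|_\infty,\qquad
D^{\mathcal F}(\ell)=\frac\ell T+\frac1T\sum_{t=1}^{T-\ell}\mathbb E\big\|\mathbb E[R_t-R_{t+\ell}\mid\mathcal F_t]\big\|_\infty .$$

The variation budget is $TV(1)$. The sum in $D^{\mathcal F}$ counts only predictable change, like the conditional variation of a quasi-martingale [16].

### 4.2 The Agent

Let $k=2\lceil24\log T\rceil$. For $1\le\ell\le T/2$, let $P_\ell$ be the following transition matrix on $[T]$. From $t$, move to each of $t-\ell$ and $t+\ell$ with probability $1/4$, provided that point lies in $[T]$. Otherwise stay at $t$. For a tuple of lags $\lambda=(\ell_1,\dots,\ell_k)$, let $P_\lambda=P_{\ell_1}\cdots P_{\ell_k}$.

Given $\varepsilon>0$, the agent $\pi_\varepsilon$ proceeds as follows.

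1. Draw independent standard exponential variables $E_1,\dots,E_T$.
2. For each tuple $\lambda$, assign to timestep $t$ the *center* $c_\lambda(t)=\arg\min_u E_u/P_\lambda(t,u)$.
3. Split each set of timesteps with a common center into groups of sizes $1,2,4,\dots$, going backward from its latest element. The earliest group may be incomplete. Call the resulting partition $\mathcal P_\lambda$.
4. Define a prior on action sequences: choose $\lambda$ uniformly, and then choose an independent uniform action for each group of $\mathcal P_\lambda$.
5. Run exponential weights (Lemma 2) with this prior and learning rate $\gamma=\varepsilon(\log T)^{3/2}/K$.

For each $\lambda$ the weights factor over groups, so the running time is $T^{O(\log T)}$.

### 4.3 The Index Determines Minimax Regret

**Theorem 2 (Regret Upper Bound).** In every bandit, the regret of $\pi_\varepsilon$ is at most
$$C\,T\Big(\varepsilon+\frac{\nu^2}{\varepsilon}\Big)\log^{3/2}T$$
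in each of the following cases:

- **(a)** $\mathrm{Regret}^{\mathrm{exp}}$, with $\nu=\nu(W)$;
- **(b)** $\mathrm{Regret}^{\mathrm{dyn}}$, with $\nu=\nu(V)$, for every choice of reward distributions;
- **(c)** $\mathrm{Regret}^{\mathcal F}$, with $\nu=\nu(D^{\mathcal F})$, for every filtration.

In particular, the regret is $O(\varepsilon T\log^{3/2}T)$ whenever $\nu\le\varepsilon$.

It matters that the index counts lags. Suppose that each $R_t$ is a deterministic vector, either $(1,0)$ or $(0,1)$. Then roughly half or more of all pairs of timesteps have swap distance zero, yet the worst-case regret is at least $T/2$.

The next theorem shows that no arrangement of the cheap lags makes learning substantially easier.

**Theorem 3 (Lower Bound for Every Profile).** Let $\phi:\mathbb Z\to[0,1]$ be even and subadditive, with $\phi(0)=0$. For every policy, there is a bandit with rewards in $\{0,1\}$, with $W\le\phi$, and with reward distributions satisfying $V\le\phi$, in which the policy earns at least
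$$c\,T\,\nu(\phi)/\log^{3/2}T$$
less than the optimal agent.

Thus the minimax regret over the class $\{W\le\phi\}$ is $\tilde\Theta(T\nu(\phi))$. This holds against the optimal agent and against the experience benchmark. It also holds for dynamic regret over $\{V\le\phi\}$. The lower bound allows the policy to know $\phi$, while the upper bound uses only the number $\nu(\phi)$.

## 5 Examples and Consequences

**One cheap lag.** Let $f$ be $W$, $V$ or $D^{\mathcal F}$. Then $f(jp)\le2jf(p)$. This follows from Lemma 1(b) for $W$, and from the triangle inequality and Jensen's inequality for the other two. Taking the first $\min\{\lfloor T/(2p)\rfloor,\lceil(K/f(p)^2)^{1/3}\rceil\}$ multiples of $p$ gives
$$\nu(f)\le C\min_{1\le p\le T/2}\Big(\sqrt{Kp/T}+(Kf(p))^{1/3}\Big).\tag{1}$$

For $f=V$ and $p=1$, Theorem 2 recovers the variation-budget rate of [2] up to logarithms. For general $p$, it shows that variation may be measured from one season to the next, even though the length of the season is unknown. If $W(p)=0$, the experience regret is $\tilde O(\sqrt{pKT})$, whatever the dependence among rewards.

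**Quasi-periodic rewards.** Let $\theta_{t,a}=g_a(t\omega)$, where $\omega$ lies in the $r$-dimensional torus and each $g_a$ is $1$-Lipschitz for the maximum metric. Divide the torus into $j^r$ cubes of side $1/j$. By the pigeonhole principle, at least $T/(2j^r)-1$ lags have $V(\ell)\le1/j$. For fixed $r$, the dynamic regret is therefore $\tilde O(K^{1/(r+2)}T^{(r+1)/(r+2)})$. The agent is told neither $\omega$ nor that the rewards have this form.

**Unpredictable drift.** If $\theta_t$ is a martingale, its variation budget can be of order $\sqrt T$. The variation-budget bound is then of order $T^{5/6}$. The delay cost gives the correct exponent.

**Theorem 4 (Martingale Mean Rewards).** Over bandits in which $\theta_t$ is a martingale with respect to $\sigma(Q_1,\dots,Q_t)$, the minimax dynamic regret lies between $cK^{1/3}T^{2/3}$ and $CK^{1/3}T^{2/3}\log^{3/2}T$.

The lower bound also shows that the term $\ell/T$ cannot be removed from $D^{\mathcal F}$.

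**Removing the parameter at lag one.** Zhang [6] gives a single algorithm with the following guarantee. On every fixed reward table, and for all $S$ simultaneously, its expected regret against action sequences with at most $S$ switches is $O(\sqrt{(S+1)KT}\log^4T)$.

**Proposition 1 (A Parameter-Free Bound).** For this algorithm, in every bandit and for every filtration,
$$\mathrm{Regret}^{\mathrm{exp}}=\tilde O\big(\sqrt{KT}+T(KW(1))^{1/3}\big),\qquad
\mathrm{Regret}^{\mathcal F}=\tilde O\big(\sqrt{KT}+T(KD^{\mathcal F}(1))^{1/3}\big).$$

No other result in this paper depends on [6].

## 6 Conclusion

The definition of stationarity in [1] has a quantitative form that needs no latent sequence. Up to logarithmic factors, minimax regret is determined by the number of lags at which timesteps can be swapped almost undetectably.

Three limitations remain. For arbitrary sets of lags, our agent needs a bound on the index. Its running time is quasi-polynomial. Finally, the lower bound is minimax over a cost profile, so subclasses can be easier; for a few abrupt changes, switching bounds [4, 6] are sharper.

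## A Organization of the Appendix

Sections B to E prove Theorems 1 to 4, in order. Section F proves Proposition 1.

## B Proof of Theorem 1

For a permutation $\sigma$ of $[T]$, write $R^\sigma_t=R_{\sigma(t)}$. Experiments may visit timesteps in any order, so the pseudometric $\operatorname{dist}$ satisfies $\operatorname{dist}(R^\sigma,R'^\sigma)=\operatorname{dist}(R,R')$. The triangle inequality then gives
$$\operatorname{dist}(R,R^{\sigma\tau})\le\operatorname{dist}(R,R^\sigma)+\operatorname{dist}(R,R^\tau),\tag{2}$$
$$|d_R(s,t)-d_{R'}(s,t)|\le2\operatorname{dist}(R,R').\tag{3}$$

*Part 1.* Fix an experiment, its private randomness, and an action sequence $a_1,\dots,a_T$. Consider the event that the experiment selects $a_t$ at every timestep $t$. This event, and the record on it, are functions of $(R_{t,a_t})_{t\le T}$. Summing over action sequences shows that the law of the record is determined by the laws of these vectors. Equivalent bandits therefore have distance zero, and (3) applies.

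*Part 2.* If $R$ is stationary, then $R$ and $R^{st}$ have the same law along each fixed action sequence. So $d(s,t)=0$ by the argument above. Conversely, suppose $W(1)=0$. Adjacent transpositions generate all permutations, so (2) gives $\operatorname{dist}(R,R^\sigma)=0$ for every $\sigma$. Given two lists of distinct timesteps, choose a horizon containing both and a permutation mapping one list to the other. Stationarity follows.

*Part 3.* The quantity $\operatorname{dist}(R,R')$ is at most the total variation distance between the laws of $(R_t)_{t\le T}$ and $(R'_t)_{t\le T}$. On a finite set, convergence in distribution implies convergence in total variation. Now apply (3).

*Part 4.* Condition on the reward distributions. Each visit then returns a fresh Bernoulli variable. We can couple the experiment in $R$ and $R^{st}$ so that a first disagreement occurs only on visiting $s$ or $t$. Each of these visits causes one with probability at most $\|\theta_s-\theta_t\|_\infty$. Take expectations. ∎

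We record two further facts. Let $\rho$ be the shortest-path pseudometric on $[T]$ with edge lengths $d$, so that $\rho\le d$.

**Lemma 1 (Swap Inequalities).**

- **(a)** If an experiment chooses an action $B$ before visiting either $s$ or $t$, then $|\mathbb E[R_{t,B}-R_{s,B}]|\le d(s,t)$.
- **(b)** $d(s,t)\le2\rho(s,t)$.

*Proof.* For (a), let the experiment next visit $t$ and select $B$. With the same private randomness, it chooses the same $B$ in $R$ and in $R^{st}$. It observes $R_{t,B}$ in the first bandit and $R_{s,B}$ in the second. This observation is a $[0,1]$-valued function of the record.

For (b), take a shortest simple path $t_0,\dots,t_j$. Apply the identity $(t_0\,t_j)=(t_0\,t_1)(t_1\,t_j)(t_0\,t_1)$ repeatedly. This expresses $(t_0\,t_j)$ as a product in which the transposition of each edge appears at most twice. Now use (2). ∎

## C Proof of Theorem 2

For $I\subseteq[T]$, write $\mathrm{Best}(I)=\mathbb E\max_a\sum_{t\in I}R_{t,a}$. For a partition $\mathcal P$, write $\mathrm{Best}(\mathcal P)=\sum_{I\in\mathcal P}\mathrm{Best}(I)$.

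We first establish three lemmas. The first is the standard Exp4 bound [12], stated with a prior.

**Lemma 2 (Exponential Weights).** For every prior $w$ on $\mathcal A^T$ and every $\gamma>0$, exponential weights satisfies, for each fixed reward table $r$ and each action sequence $x$,
$$\sum_tr_{t,x_t}-\mathbb E\sum_tr_{t,A_t}\le\frac{\log(1/w(x))}{\gamma}+\frac{\gamma KT}2 .$$

*Proof.* At timestep $t$, the algorithm gives $x$ weight proportional to $w(x)\exp(-\gamma\sum_{s<t}\hat y_{s,x_s})$. It selects $a$ with probability $p_t(a)$, the total weight of sequences with $x_t=a$. It then sets $\hat y_{t,a}=(1-r_{t,a})\mathbf 1\{A_t=a\}/p_t(a)$. Telescoping the normalizing constants, and using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives
$$\log w(x)-\gamma\sum_t\hat y_{t,x_t}\le\sum_t\log\sum_ap_t(a)e^{-\gamma\hat y_{t,a}}\le-\gamma\sum_t(1-r_{t,A_t})+\frac{\gamma^2}2\sum_{t,a}p_t(a)\hat y_{t,a}^2 .$$
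If $w(x)>0$, then $\mathbb E\hat y_{t,x_t}=1-r_{t,x_t}$. Also $\mathbb E\sum_ap_t(a)\hat y_{t,a}^2\le K$. Take expectations. ∎

In particular, against $M$ given sequences over $n$ timesteps, regret $\sqrt{2Kn\log M}$ is attainable.

The second lemma shows that $O(\log T)$ random elements of any set of lags produce a coarse partition.

**Lemma 3 (Few Groups).** Let $\Lambda$ be a set of $N$ lags in $[1,T/2]$. Draw the entries of $\lambda$ independently and uniformly from $\Lambda$. Then $\mathbb E|\mathcal P_\lambda|\le9T\log^2T/N$.

*Proof.* Each $P_\ell$ is symmetric and stochastic, with diagonal entries at least $1/2$. Its eigenvalues therefore lie in $[0,1]$. Since $\ell\le T/2$, at least one move is available from every timestep, so the diagonal entries are at most $3/4$. The average of $P_\ell$ over $\Lambda$ has off-diagonal entries at most $1/(4N)$. Hence, for every probability vector $v$,
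$$\mathbb E_\ell\|vP_\ell\|_2^2\le\mathbb E_\ell\langle v,vP_\ell\rangle\le\frac34\|v\|_2^2+\frac1{4N}.$$
The right side is at most $\frac78\|v\|_2^2$ when $\|v\|_2^2>2/N$.

Let $q_j$ be the squared norm of a fixed row of $P_{\ell_1}\cdots P_{\ell_j}$. The sequence $q_j$ is nonincreasing, so induction gives $\mathbb E[q_j\mathbf 1\{q_j>2/N\}]\le(7/8)^j$. Consequently
$$\mathbb P(q_{k/2}>2/N)\le\frac N2\,T^{-3}\le\frac1{4T^2}.$$
By symmetry, the same bound holds for each column of $P_{\ell_{k/2+1}}\cdots P_{\ell_k}$. A union bound and the Cauchy–Schwarz inequality show that, with probability at least $1-1/T$, every entry of $P_\lambda$ is at most $2/N$.

Fix such a $\lambda$. For each $t$, the variable $\min_uE_u/P_\lambda(t,u)$ is standard exponential, so it exceeds $\log T$ with probability $1/T$. When it does not, the center $u$ of $t$ satisfies $E_u\le2\log T/N$. The expected number of distinct centers is thus at most $1+2T\log T/N$.

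The exceptional tuples add at most $1$ to this expectation. Since $N\le T/2$, the total is at most $3T\log T/N$. Each center produces at most $1+\log_2T\le3\log T$ groups. ∎

The third lemma compares the experience benchmark with a partition.

**Lemma 4 (Comparison).** Let $c:[T]\to[T]$ be any assignment of centers, and let $\mathcal P$ be the partition that step 3 of the agent produces from it. Then
$$\mathrm{Benchmark}^{\mathrm{exp}}\le\mathrm{Best}(\mathcal P)+12\sum_t\rho(t,c(t))+2\sqrt{|\mathcal P|KT\log K}.$$

*Proof.* Fix a policy $\pi'$. Let $B_t$ maximize $\mathbb E[R_{t,a}\mid H_{t-1}^{\pi'}]$, and put $m_t=\mathbb ER_{t,B_t}$.

Take a group $I$ that is not the latest one for its center, and let $J$ be the next group with that center. All of $I$ precedes all of $J$, and $|I|\le2|J|$. Let $\bar d$ be the average of $d$ over $I\times J$.

For $t\in I$ and $s\in J$, the action $B_t$ is chosen before either timestep is visited. Lemma 1(a) gives $m_t\le\mathbb ER_{s,B_t}+d(s,t)$. Averaging over $s$ and $t$ yields
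$$\frac1{|I|}\sum_{t\in I}m_t\le\frac{\mathrm{Best}(J)}{|J|}+\bar d .$$

Next consider a separate experiment. It visits $J$ first and runs exponential weights there over the $K$ constant sequences. Its action $A_s$ is chosen before it visits $s$ or any $t\in I$. Lemma 2 and Lemma 1(a) give
$$\frac{\mathrm{Best}(J)}{|J|}-\sqrt{\frac{2K\log K}{|J|}}\le\frac1{|J|}\sum_{s\in J}\mathbb ER_{s,A_s}\le\frac1{|I||J|}\sum_{s\in J}\sum_{t\in I}\mathbb ER_{t,A_s}+\bar d\le\frac{\mathrm{Best}(I)}{|I|}+\bar d .$$
Combining the two displays,
$$\sum_{t\in I}m_t\le\mathrm{Best}(I)+2|I|\bar d+2\sqrt{|I|K\log K}.$$

If $u$ is the common center, Lemma 1(b) gives $d(s,t)\le2\rho(s,u)+2\rho(t,u)$. Therefore
$$2|I|\bar d\le4\sum_{t\in I}\rho(t,u)+8\sum_{s\in J}\rho(s,u).$$

The latest group of each center is a single timestep $t$, for which $m_t\le1\le2\sqrt{K\log K}$. Each group serves at most once as $I$ and at most once as $J$. Sum over groups, use $\sum_I\sqrt{|I|}\le\sqrt{|\mathcal P|T}$, and take the supremum over $\pi'$. ∎

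**Proof of Theorem 2.** Let $f$ be the cost in the case at hand. Choose a set $\Lambda$ of $N\ge K/\nu^2$ lags on which $f\le\nu$. Draw $\lambda$ as in Lemma 3, independently of everything else. This tuple is used only in the analysis. Then
$$\mathbb E|\mathcal P_\lambda|\le9T\nu^2\log^2T/K.\tag{4}$$

Every sequence that is constant on the groups of $\mathcal P_\lambda$ has prior mass at least $T^{-k}K^{-|\mathcal P_\lambda|}$. Apply Lemma 2 conditionally on $R$, $\lambda$ and $E_1,\dots,E_T$. The agent falls short of $\mathbb E\,\mathrm{Best}(\mathcal P_\lambda)$ by at most
$$\frac{k\log T+\mathbb E|\mathcal P_\lambda|\log K}{\gamma}+\frac{\gamma KT}2\le CT\Big(\varepsilon+\frac{\nu^2}\varepsilon\Big)\log^{3/2}T.$$
Here we used (4) and $T\nu^2/K\ge T/N\ge2$.

Since $2\nu\le\varepsilon+\nu^2/\varepsilon$, it remains to show that the relevant benchmark exceeds $\mathbb E\,\mathrm{Best}(\mathcal P_\lambda)$ by at most $C\nu T\log^{3/2}T$.

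Fix $\lambda$. Then $\mathbb P(c_\lambda(t)=u)=P_\lambda(t,u)$. So $c_\lambda(t)$ has the law of the endpoint of a walk $t=X_0,X_1,\dots,X_k$ whose $i$th step uses $P_{\ell_i}$. These matrices are doubly stochastic, so $\sum_t\mathbb P_t(X_i=u)=1$ for all $i$ and $u$. Consequently, for every symmetric function $g$ that vanishes on the diagonal,
$$\sum_t\mathbb E_t\sum_{i=1}^kg(X_{i-1},X_i)=\frac12\sum_{i=1}^k\sum_{s=1}^{T-\ell_i}g(s,s+\ell_i).\tag{5}$$

*Case (a).* Taking $g=d$ in (5) gives $\mathbb E\sum_t\rho(t,c_\lambda(t))\le kT\nu/2$. By Lemma 4, (4) and Jensen's inequality, the excess is at most $6kT\nu+6T\nu\log^{3/2}T$.

*Case (b).* At timestep $t$, play an action that maximizes $\theta_{c_\lambda(t),a}$. This sequence is constant on groups, so its expected reward is at most $\mathbb E\,\mathrm{Best}(\mathcal P_\lambda)$. Its dynamic regret is at most $2\sum_t\mathbb E\|\theta_t-\theta_{c_\lambda(t)}\|_\infty$. By (5) with $g(s,t)=\mathbb E\|\theta_s-\theta_t\|_\infty$, this is at most $kT\nu$.

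*Case (c).* Let $B_t$ maximize $\mathbb E[R_{t,a}\mid\mathcal F_t]$, and put $m_t=\mathbb ER_{t,B_t}$. Define
$$g(s,t)=\mathbb E\big\|\mathbb E[R_s-R_t\mid\mathcal F_{\min(s,t)}]\big\|_\infty .$$
Then $|\mathbb E[R_{s,B}-R_{t,B}]|\le g(s,t)$ for every $\mathcal F_{\min(s,t)}$-measurable action $B$.

Put $S_i=\ell_1+\dots+\ell_i$ and $S=S_k$. At a timestep with center $u>S$, play $B_{u-S}$. At all other timesteps play a fixed action. This sequence is constant on groups.

Consider a walk from $t$ that ends at $u>S$, and extend it through $u-S_1,\dots,u-S_k$. Every point of the extended path is at least $u-S$, so $B_{u-S}$ is measurable at every point. Hence
$$\mathbb ER_{t,B_{u-S}}\ge m_{u-S}-\sum_ig(X_{i-1},X_i)-\sum_ig(u-S_{i-1},u-S_i).$$

Average over the walk and sum over $t$. Each endpoint $u$ receives total weight one, and endpoints $u\le S$ contribute nonnegative rewards. The first terms sum to at least $\mathrm{Benchmark}^{\mathcal F}-S$. The second terms are bounded by (5). The third terms sum to at most $\sum_i\sum_sg(s,s+\ell_i)$. The total shortfall is therefore at most
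$$S+\frac32\sum_{i=1}^k\sum_{s=1}^{T-\ell_i}g(s,s+\ell_i)\le\frac32T\sum_{i=1}^kD^{\mathcal F}(\ell_i)\le\frac32kT\nu .\qquad∎$$

## D Proof of Theorem 3

The following lemma is the lower-bound argument of [12], applied to each cell of a partition.

**Lemma 5 (Independent Cells).** Partition $[T]$ into cells of size at most $m$, where $m\ge K$, and let $0<\Delta\le\frac18\sqrt{K/m}$. Give each cell an independent, uniformly random good action. Let the rewards be conditionally independent Bernoulli variables, with mean $1/2+\Delta$ for the good action and $1/2$ for the others. Then every policy has dynamic regret at least $T\Delta/4$.

*Proof.* Fix a cell $I$ and the good actions of all other cells. Let $\mathbb P_a$ be the law of the history when $a$ is good on $I$. Let $\mathbb P_0$ be its law when no action is good on $I$. Let $N_a$ count the selections of $a$ on $I$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\mathbb E_0N_a$. By Pinsker's inequality, $\mathbb E_aN_a\le\mathbb E_0N_a+|I|\Delta\sqrt{2\mathbb E_0N_a}$. Averaging over $a$,
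$$\frac1K\sum_a\mathbb E_aN_a\le\frac{|I|}K+|I|\Delta\sqrt{\frac{2|I|}K}\le\frac34|I|.$$
Each selection of another action costs $\Delta$. Sum over cells. ∎

We also use the following random partition theorem [17]. There is a universal constant $C_1$ with this property. For every pseudometric $h$ on $T\ge2$ points and every $r>0$, there is a random partition into sets of diameter at most $r$ that separates each pair $s,t$ with probability at most $C_1h(s,t)\log T/r$.

**Proof of Theorem 3.** Write $\nu=\nu(\phi)\le1$. Apply the partition theorem with $h(s,t)=\phi(s-t)$ and $r=\nu/2$. By Carathéodory's theorem, we may assume that the random partition takes at most $T^2$ values, with the same separation probabilities.

Since $r<\nu$, fewer than $K/r^2$ lags in $[1,T/2]$ have $\phi(\ell)\le r$. Any cell therefore has at most $1+K/r^2$ elements in each half of $[T]$. Its size is at most $m=12K/\nu^2$.

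Set $\Delta=c_1\nu/\log T$, with $c_1$ small enough that
$$\Delta\le\frac18\sqrt{K/m}\qquad\text{and}\qquad\Delta\le\frac{r}{2C_1\log T}.$$

A *labeling* assigns a good action to every cell of every possible partition. Each labeling defines a bandit: draw the partition, and then generate rewards as in Lemma 5 with the assigned good actions. In this bandit,
$$\mathbb E\|\theta_s-\theta_t\|_\infty\le\Delta\,\mathbb P(s\text{ and }t\text{ are separated})\le\phi(s-t)/2 .$$
Hence $V\le\phi$, and Theorem 1 gives $W\le\phi$.

Fix a policy. Averaging Lemma 5 over the partition and a uniform labeling shows that, for some labeling, the policy earns at most $T(1/2+\Delta)-T\Delta/4$.

An agent that knows this labeling has at most $T^2$ candidates for the sequence of good actions. By Lemma 2, it can earn at least $T(1/2+\Delta)-2\sqrt{KT\log T}$. So the policy falls short of the optimal agent by at least
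$$\frac{c_1\nu T}{4\log T}-2\sqrt{KT\log T}.$$
If $c_1\nu T\ge16\sqrt{KT}\log^{3/2}T$, this is at least $c_1\nu T/(8\log T)$, which suffices.

Otherwise, apply Lemma 5 with the single cell $[T]$ and $\Delta=\frac18\sqrt{K/T}$. Some choice of good action gives a bandit with $W=V=0$ in which the policy falls short of the optimal agent by at least
$$\frac{\sqrt{KT}}{32}\ge\frac{c_1\nu T}{512\log^{3/2}T}.\qquad∎$$

## E Proof of Theorem 4

For the upper bound, take $\mathcal F_t=\sigma(Q_1,\dots,Q_t)$. The martingale property gives $D^{\mathcal F}(1)=1/T$. By (1), $\nu(D^{\mathcal F})\le C(K/T)^{1/3}$. Apply Theorem 2(c) with $\varepsilon=(K/T)^{1/3}$.

For the lower bound, let $m=\lceil K^{1/3}T^{2/3}\rceil$ and $\Delta=\frac18\sqrt{K/m}$. Divide $[T]$ into consecutive blocks of length $m$, the last possibly shorter. Fix a good action for each block, and generate rewards as in Lemma 5 with one modification.

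At a boundary where the mean vector is scheduled to move from $v$ to $v'$, the bandit instead *freezes*, independently with probability $4\Delta$. Once it freezes, all remaining reward vectors equal
$$w=v'+\frac{v-v'}{4\Delta}\in[1/4,\,7/8]^{\mathcal A}.$$
Since $(1-4\Delta)v'+4\Delta w=v$, the means form a martingale for every fixed schedule of good actions.

There are at most $T/m$ boundaries. The probability of ever freezing is therefore at most
$$\frac{4\Delta T}m=\frac{\sqrt K\,T}{2m^{3/2}}\le\frac12 .$$

Dynamic regret equals $\mathbb E\sum_t(\max_a\theta_{t,a}-\theta_{t,A_t})$, and each term is nonnegative. Take a uniformly random schedule and condition on never freezing. The policy then faces the bandit of Lemma 5. So, for some schedule, its dynamic regret is at least $T\Delta/8\ge cK^{1/3}T^{2/3}$. ∎

## F Proof of Proposition 1

Fix $L\in[T]$. For the first bound, divide $[T]$ into consecutive blocks of length $L$, the last possibly shorter. Let the center of a timestep be the first element of its block. Then $\sum_t\rho(t,c(t))\le LTW(1)$. The groups in Lemma 4 are intervals, and there are $O((T/L)\log T)$ of them. Lemma 4 and the switching guarantee give
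$$\mathrm{Regret}^{\mathrm{exp}}\le12LTW(1)+\tilde O\big(T\sqrt{K/L}\big).$$

For the second bound, choose a uniformly random residue modulo $L$. Let $c(t)$ be the largest integer at most $t$ with that residue. With $B_t$ as in case (c) of Section C, play $B_{c(t)}$ if $c(t)\ge1$, and a fixed action otherwise. This sequence has $O(T/L)$ switches, and $t-c(t)$ is uniform on $\{0,\dots,L-1\}$. Its expected reward is at least
$$\frac1L\sum_{\ell=0}^{L-1}\sum_{t=1}^{T-\ell}\mathbb ER_{t+\ell,B_t}\ge\mathrm{Benchmark}^{\mathcal F}-\frac TL\sum_{\ell=0}^{L-1}D^{\mathcal F}(\ell)\ge\mathrm{Benchmark}^{\mathcal F}-LTD^{\mathcal F}(1).$$
Hence $\mathrm{Regret}^{\mathcal F}\le LTD^{\mathcal F}(1)+\tilde O(T\sqrt{K/L})$.

The algorithm does not depend on $L$. For $f=W$ or $f=D^{\mathcal F}$, take $L=\min\{T,\lceil(K/f(1)^2)^{1/3}\rceil\}$. ∎
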